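# Optimal Dedicated Input Placement with a Prescribed Codimension of Uncontrollability in Row-Structured Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of dedicated inputs in a linear time-invariant system in which each row of the state matrix ranges, independently of the other rows, over a given linear subspace. Zero patterns are the case of coordinate subspaces. Structural controllability means that the uncontrollable matrices have codimension at least one. We determine this codimension exactly for every placement. For every $k\ge1$, we then find the minimum number $p_k$ of dedicated inputs that make it at least $k$. Such a placement remains generically controllable under any $k-1$ unforeseen independent smooth relations among the parameters. We prove that $p_k=m_k+\beta_k-\alpha_k$, give a min–max formula for $p_k$, and describe all optimal placements. For rational data, an optimal placement is computed in polynomial time with $k$ part of the input, also with costs and forbidden states. The formula $p=m+\beta-\alpha$ of Pequito, Kar and Aguiar is the case of zero patterns with $k=1$. By duality, the results apply to sensor placement with columns in place of rows.

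## I. INTRODUCTION

The actuators of a large network often have to be placed before its gains are known. Structural systems theory [2] treats the gains as independent and guarantees controllability outside an exceptional set of their values. A real system may have reasons to lie in that set. In a vehicle formation, a vehicle that uses relative measurements has gains that sum to zero. Two vehicles may run the same controller, gains may drift, and a transmitter may fail. This raises two questions about *dedicated inputs*, that is, inputs that each act on one state:

- How many are needed when the gains of each agent obey known homogeneous linear relations?
- How many are needed, and where, if the design must also withstand $k-1$ further relations that are not known in advance?

The second question concerns the codimension of the exceptional set (see Lemma 1). We therefore combine the two as follows.

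### Problem Statement

Let $\mathcal X=\{1,\dots,n\}$ and let $L_1,\dots,L_n$ be linear subspaces of $\mathbb R^n$. The *row structure* $\mathcal L$ is the space of real $n\times n$ matrices whose $i$-th row $a_i$ lies in $L_i$ for every $i$. We call $\mathcal L$ a *pattern* if every $L_i$ is spanned by canonical vectors $e_j$. Free entries may take any real value, including zero.

For $S\subseteq\mathcal X$, let $B_S$ have the columns $e_i$, $i\in S$, and consider

$$\dot x=Ax+B_Su,\qquad A\in\mathcal L .$$

Define

$$Z_S=\{A\in\mathcal L:(A,B_S)\text{ is not controllable}\},\qquad c(S)=\dim\mathcal L-\dim Z_S,$$

with $c(\mathcal X)=\infty$. For an integer $k\ge1$, call $S$ *$k$-feasible* if $c(S)\ge k$. Thus 1-feasibility is structural controllability.

$\mathcal P_k$: Find the minimum size $p_k$ of a $k$-feasible set, and describe all $k$-feasible sets of that size. ⋄

Pequito, Kar and Aguiar [1], [3] solved $\mathcal P_1$ for patterns, and later added costs [4]. Olshevsky [5] allowed forbidden states and reduced the running time to $O(n+|\mathcal E|\sqrt n)$, where $|\mathcal E|$ is the number of free entries. Assadi et al. [6] showed that this problem is equivalent to bipartite matching. Clark et al. [7] expressed structural controllability through two matroid constraints, an idea that we also use.

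Robust versions have mainly concerned failures of devices or links [8]. With at most one actuator per state, minimum placement against one actuator failure is NP-hard. This is a result of Poças, Pequito and Ramos, recounted by Wang and Dong [9], who give a $3/2$-approximation and parameterized algorithms. Agent failures in leader–follower networks are analyzed in [10]. For patterns with a self-loop at every state, our combinatorial problem reduces to the source location problem of Nagamochi, Ishii and Ito [11], which involves one matroid.

For dependent parameters, tests for 1-feasibility are known for rank-one parameterizations [12], [13], a setting that includes row structures, and for symmetric patterns [14]. For a fixed numerical matrix, minimum placement is NP-hard [15].

Two special cases of our codimension formula are known over $\mathbb C$. For unstructured matrices, it gives the codimension of the Kalman variety, due to Helmke (see [16]). The part of the formula that concerns the eigenvalue zero follows from a theorem of Conca, De Negri and Gorla [17, Theorem 2.2]. We know of no earlier formula for $c(S)$, and of no solution to $\mathcal P_k$ for general patterns when $k\ge2$.

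For every row structure and every $k\ge1$, this paper provides: 1) an exact formula for $c(S)$; 2) the value of $p_k$, with a min–max certificate and a description of all optimal placements; and 3) polynomial-time algorithms for rational data. Two consequences stand next to the NP-hard problems above. Minimum placement is polynomial for the family $DA_0$, where $A_0$ is any rational matrix and $D$ is a free diagonal matrix. For patterns, it is also polynomial when any $k-1$ failures among actuators *and* transmitters must be tolerated.

Section II fixes the terminology and states two lemmas. Section III presents the main results, Section IV gives an example, and Section V concludes. The proofs are in Appendix A and the algorithms are in Appendix B.

## II. PRELIMINARIES AND TERMINOLOGY

We write $d=\dim\mathcal L$, $t^+=\max\{t,0\}$, and $y(F)=\sum_{i\in F}y_i$ for a vector $y$.

The digraph $\mathcal D=(\mathcal X,\mathcal E)$ of $\mathcal L$ has an edge $j\to i$ if some vector in $L_i$ has a nonzero $j$-th coordinate. The set of states with an edge into $F$ is $N(F)$; it may intersect $F$. As in [1], a strongly connected component (SCC) is *non-top linked* if no edge enters it from outside. A *matching* is a set of edges with distinct tails and distinct heads. A state is *right-unmatched* if it is not one of these heads.

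For nonempty $F\subseteq\mathcal X$, let $L_F=\sum_{i\in F}L_i$ and $E_F=\operatorname{span}\{e_i:i\in F\}$, and define

$$f(F)=\dim L_F-|F|+1,\qquad g(F)=\dim(L_F+E_F)-|F|,\qquad \kappa(F)=\min\{f(F),g(F)\}.$$

For a pattern,

$$f(F)=|N(F)|-|F|+1,\qquad g(F)=|N(F)\setminus F|.\tag{1}$$

### A. Structural Systems and Codimension

The result that we extend is the following. Our proofs do not use it.

**Theorem 1** ([1, Theorem 3]). For a pattern, $p_1=m+\beta-\alpha$. Here $m$ is the number of right-unmatched states of a maximum matching, and $\beta$ is the number of non-top linked SCCs. The number $\alpha$ is the largest number of such SCCs that contain a right-unmatched state, over all maximum matchings. □

The set $Z_S$ is a real algebraic cone, defined by the $n\times n$ minors of the controllability matrix. It is a finite union of smooth manifolds. Its dimension is the largest dimension of these manifolds, and equals the Krull dimension of its coordinate ring [18, Ch. 2]. Standard geometric arguments give $k$-feasibility the following meanings.

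**Lemma 1.** The following statements are equivalent.

i) $S$ is $k$-feasible.

ii) *(Unknown relations.)* On every smooth submanifold of $\mathcal L$ of codimension at most $k-1$, the pair $(A,B_S)$ is controllable for almost every $A$.

iii) *(Drift.)* For every smooth map $A(\cdot):\mathbb R^{k-1}\to\mathcal L$ and almost every $\Delta\in\mathcal L$, the pair $(A(\theta)+\Delta,B_S)$ is controllable for all $\theta$.

iv) *(Margin.)* If $A$ is uniform in the Frobenius unit ball of $\mathcal L$, then $\Pr[\operatorname{dist}(A,Z_S)\le\varepsilon]=O(\varepsilon^k)$ as $\varepsilon\to0$. □

### B. Relation between Row Structures and Matroids

**Definition 1.** Fix $k\ge1$ and let $h\in\{f,g\}$. A set $I\subseteq\mathcal X$ is *$h$-independent* if $h(F)\ge k$ for every nonempty $F\subseteq I$. The complement of an $h$-independent set is an *$h$-cover*. A cover is *minimal* if no proper subset of it is a cover. □

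The next lemma is an instance of the Edmonds–Rota construction of a matroid from a submodular function (see [20, Ch. 11]).

**Lemma 2.** For $h\in\{f,g\}$, the $h$-independent sets form a matroid. Let $r_h$ be its rank function.

i) Every $h$-cover $S$ satisfies $|S\cap F|\ge\min\{|F|,k-h(F)\}$ for all nonempty $F\subseteq\mathcal X$.

ii) Every $X\subseteq\mathcal X$ has a family $\mathcal F$ of disjoint nonempty subsets such that
$$|X|-r_h(X)=\sum_{F\in\mathcal F}\min\{|F|,k-h(F)\}.\qquad\square$$

In particular, all minimal $h$-covers have the same size.

**Definition 2.** Let $m_k$ be the size of the minimal $f$-covers and $\beta_k$ the size of the minimal $g$-covers. Let $\alpha_k$ be the maximum of $|U\cap W|$ over minimal $f$-covers $U$ and minimal $g$-covers $W$. □

We also need Edmonds' results on matroid intersection.

**Theorem 2** ([19, Ch. 41]). Consider two matroids on $\mathcal X$ with rank functions $r_1$ and $r_2$.

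i) The maximum size of a common independent set is $\min_{X\subseteq\mathcal X}\,[r_1(X)+r_2(\mathcal X\setminus X)]$.

ii) The convex hull of the indicator vectors of common independent sets is $\{y\ge0: y(X)\le\min\{r_1(X),r_2(X)\}\text{ for all }X\}$.

iii) Given polynomial-time independence tests and rational weights, a common independent set of maximum weight can be found in polynomial time. □

## III. MAIN RESULTS

We first compute the codimension achieved by a given placement. We then find the minimum number of inputs and the placements that attain it.

**Theorem 3 (Codimension).** For every row structure and every $S\subsetneq\mathcal X$,

$$c(S)=\min_{\emptyset\ne F\subseteq\mathcal X\setminus S}\kappa(F)^+ .$$

Hence a set $S\subseteq\mathcal X$ is $k$-feasible if and only if it is both an $f$-cover and a $g$-cover. □

In the proof, $F$ is the support of an uncontrollable left eigenvector. The function $f$ accounts for the eigenvalue zero, and $g$ for the nonzero eigenvalues.

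### Minimum Number of Dedicated Inputs

Define the *demand* of a nonempty set $F$ as $\rho_k(F)=\min\{|F|,\,k-\kappa(F)\}$.

**Theorem 4 (Minimum Number of Dedicated Inputs).** For every row structure and every $k\ge1$,

$$p_k=m_k+\beta_k-\alpha_k=\max_{\mathcal F}\sum_{F\in\mathcal F}\rho_k(F),\tag{2}$$

where $\mathcal F$ ranges over the families of disjoint nonempty subsets of $\mathcal X$. □

For a pattern, *silencing* state $j$ means setting column $j$ of $A$ to zero. This models the loss of all links leaving $j$, including a self-loop if there is one.

**Corollary 1.** Let $\mathcal L$ be a pattern.

i) We have $m_1=m$, $\beta_1=\beta$ and $\alpha_1=\alpha$, so Theorem 4 contains Theorem 1.

ii) A set $S$ is $k$-feasible if and only if the system is structurally controllable from $S$ whenever at most $k-1$ states are silenced.

iii) Suppose that $n>k$ and that $\mathcal D$ is strongly connected after the deletion of any set of fewer than $k$ vertices. Then $p_k=\max\{k,m_k\}$. □

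Part iii) extends the count $\max\{1,m\}$ for strongly connected digraphs [1], [21]. The next corollary shows that, for $k=1$, one free parameter per state can replace one free parameter per edge.

**Corollary 2.** Let $A_0$ be any real $n\times n$ matrix, and let its digraph have $\beta$ non-top linked SCCs. Let $\alpha'$ be the largest number of these SCCs met by the complement of a set that indexes a row basis of $A_0$.

i) The minimum size of a set $S$ such that $(DA_0,B_S)$ is controllable for almost every diagonal $D$ is
$$(n-\operatorname{rank}A_0)+\beta-\alpha'.\tag{3}$$

ii) Let $\mathcal A$ be a linear space of matrices that is closed under $A\mapsto DAD$ for diagonal $D$. For almost every $A_0\in\mathcal A$, the number (3) is the minimum number of dedicated inputs that make almost every member of $\mathcal A$ controllable. □

Part ii) covers patterns in which some pairs of entries are tied by $a_{ji}=a_{ij}$ or by $a_{ji}=-a_{ij}$.

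So far the input gains have been fixed. Now place $\nu_i\ge0$ dedicated actuators at state $i$, each with its own free gain. Let $\tilde c(\nu)$ be the codimension of the uncontrollable pairs in the joint space of matrices $A\in\mathcal L$ and gains. Put $\delta_i=g(\{i\})$. For a pattern, this is the number of in-neighbors of $i$ other than $i$.

**Theorem 5 (Uncertain Actuators).** For every row structure, with $S=\{i:\nu_i>0\}$,

$$\tilde c(\nu)=\min\Big\{c(S),\ \min_{i\in S}(\nu_i+\delta_i)\Big\}.$$

The minimum number of actuators for which $\tilde c(\nu)\ge k$ is therefore $p_k+\sum_{i}(k-1-\delta_i)^+$. For a pattern, $\tilde c(\nu)\ge k$ holds if and only if structural controllability survives every combination of at most $k-1$ actuator losses and silenced states. □

If all $\delta_i\ge k-1$, the optimum is $p_k$ and uses at most one actuator per state. This requirement is stronger than tolerance to actuator losses alone, so its tractability does not conflict with the NP-hardness recalled in Section I.

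### Optimal Input Configurations

Let $\Theta_k$ be the family of $k$-feasible sets of size $p_k$.

**Theorem 6 (All Configurations).** For every row structure and every $k\ge1$, the following hold.

i) $\Theta_k$ consists of the unions $U\cup W$ of a minimal $f$-cover $U$ and a minimal $g$-cover $W$ with $|U\cap W|=\alpha_k$.

ii) If $\mathcal F$ attains the maximum in (2), then every $S\in\Theta_k$ has exactly $\rho_k(F)$ states in each $F\in\mathcal F$, and no other states.

iii) The convex hull of the indicator vectors of all $k$-feasible sets is
$$\{z\in[0,1]^n:\ z(F)\ge\rho_k(F)\text{ for all nonempty }F\}.\qquad\square$$

**Theorem 7 (Complexity).** Let the spaces $L_i$ be given by rational bases, and let $k$ be part of the input. There are deterministic algorithms that:

1. compute $m_k$, $\beta_k$, $\alpha_k$, a member of $\Theta_k$, and $c(S)$ for a given $S$, in polynomial time;
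2. given rational costs and sets of required and forbidden states, find in polynomial time a cheapest $k$-feasible set that respects them, or report that none exists;
3. list $\Theta_k$ with polynomial delay.

For a pattern, $m_k$, $\beta_k$, $\alpha_k$ and a member of $\Theta_k$ are found in $O\big((1+\alpha_k)\,k\,n\,(n+|\mathcal E|)\big)$ operations. □

For patterns with $k=1$, the algorithm of [5] remains faster. Finally, two natural changes to the model destroy tractability.

**Proposition 1.** i) If the $L_i$ may be affine subspaces, then computing $p_1$ is NP-hard. ii) If the columns of $A$, instead of its rows, range over given linear subspaces, then computing $c(S)$ is NP-hard. □

## IV. AN ILLUSTRATIVE EXAMPLE

Consider six agents with the pattern

$$\bar A=\begin{bmatrix}
\times&\times&\times&0&0&0\\
\times&\times&\times&0&0&0\\
\times&\times&\times&0&0&0\\
0&\times&0&0&\times&\times\\
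0&0&\times&\times&0&0\\
0&0&\times&\times&0&0
\end{bmatrix}.$$

An input at state 1 gives structural controllability, so $p_1=1$. The placement $\{1,2\}$ survives the loss of any one actuator or any one link. However, if agents 5 and 6 weigh their neighbors in the same proportion, then $a_{53}a_{64}=a_{54}a_{63}$. This single relation makes $(A,B_{\{1,2\}})$ uncontrollable for all values of the other gains. We therefore solve $\mathcal P_2$.

**Step 1.** By (1), the inclusion-minimal sets with $f(F)<2$ are $\{1,2,3\}$ and $\{5,6\}$. A minimal $f$-cover takes one state from each, so $m_2=2$.

**Step 2.** The inclusion-minimal sets with $g(F)<2$ are the three pairs in $\{1,2,3\}$. A minimal $g$-cover takes two states of $\{1,2,3\}$, so $\beta_2=2$.

**Step 3.** The largest overlap is $\alpha_2=1$, so $p_2=3$. The demands $\rho_2(\{1,2,3\})=2$ and $\rho_2(\{5,6\})=1$ certify this value. The six members of $\Theta_2$ take two states of $\{1,2,3\}$ and one of $\{5,6\}$.

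**Step 4.** Suppose instead that it is known in advance that $L_5=L_6=\operatorname{span}\{e_3+e_4\}$. Then $\rho_1(\{1,2,3\})=\rho_1(\{5,6\})=1$, and $\{1,5\}$ is 1-feasible. Thus $p_1=2$, although the digraph has not changed.

## V. CONCLUSIONS AND FURTHER RESEARCH

The formula $m+\beta-\alpha$ extends from patterns to all row structures, and from codimension one to every codimension. Optimal placements remain computable in polynomial time. Transposition gives the corresponding results for dedicated sensors when the columns of $A$ range over subspaces, and in particular for all patterns. For symmetric patterns, whose known relations couple different rows, Corollary 2 covers only $k=1$. We leave higher codimension in that setting open.

## APPENDIX A

### Proof of Lemma 1

All four statements hold if $S=\mathcal X$. Assume that $S\ne\mathcal X$, so that $0\in Z_S$, and write $c=c(S)$.

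Suppose that $c\ge k$. Then $Z_S$ has Hausdorff dimension at most $d-k$, so it is a null set in every manifold of larger dimension. This gives ii). The exceptional $\Delta$ in iii) form the image of $Z_S\times\mathbb R^{k-1}$ under the smooth map $(A,\theta)\mapsto A-A(\theta)$. The domain has dimension at most $d-1$, so the image is null.

For iv), we use [22, Theorem 1.1]. It states that if a real algebraic set of codimension $c$ in $\mathbb R^d$ is defined by polynomials of degree at most $q$, then a uniform point of a unit ball lies within $\varepsilon$ of it with probability at most
$$4(4dq\varepsilon)^c\,(1+(4q+1)\varepsilon)^{d-c}.$$
This applies to $Z_S$ with $q=n^2$.

Suppose now that $c<k$. Choose a smooth manifold $M\subseteq Z_S$ of codimension $c$ and a point $A_*\in M$. Since $Z_S$ is a cone, we may assume that $\|A_*\|<1$. The manifold $M$ violates ii). Near $A_*$, its $\varepsilon$-neighborhood has volume at least a positive constant times $\varepsilon^c$, which violates iv). Let $A(\cdot)$ be a linear map onto the normal space of $M$ at $A_*$. Then $(A,\theta)\mapsto A-A(\theta)$, defined on $M\times\mathbb R^{k-1}$, is a submersion at $(A_*,0)$. Its image contains an open set, which violates iii). ∎

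### Proof of Lemma 2

Put $b(F)=h(F)+|F|-k$. Up to a constant, $b(F)$ is $\dim L_F$ or $\dim(L_F+E_F)$, so $b$ is nondecreasing and submodular. A set $I$ is independent if and only if $|G|\le b(G)$ for all nonempty $G\subseteq I$. By monotonicity, every independent $I$ satisfies

$$|I\cap F|\le b(F)^+\quad\text{for all nonempty }F.\tag{4}$$

Since $|F|-b(F)^+=\min\{|F|,k-h(F)\}$, this proves i).

Let $I$ be a maximal independent subset of $X$. Call a nonempty $G\subseteq I$ *tight* if $b(G)=|G|$. If two tight sets $G,G'$ intersect, then
$$b(G\cup G')\le b(G)+b(G')-b(G\cap G')\le|G\cup G'|,$$
so their union is tight. The maximal tight sets $G_1,\dots,G_s$ are therefore disjoint.

For each $v\in X\setminus I$, maximality gives a set $G\subseteq I$ with $b(G\cup\{v\})\le|G|$. There are two cases.

- If $G=\emptyset$, then $b(\{v\})^+=0$. Put $\{v\}$ into $\mathcal F$.
- Otherwise $|G|\le b(G)\le b(G\cup\{v\})\le|G|$. Thus $G$ is tight and lies in some $G_j$. Submodularity gives $b(G_j\cup\{v\})=b(G_j)$. Assign $v$ to this $j$.

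Let $F_j$ consist of $G_j$ and the elements assigned to $j$, and put each $F_j$ into $\mathcal F$. By submodularity, $b(F_j)=b(G_j)=|G_j|$.

The members of $\mathcal F$ are disjoint, cover $X\setminus I$, and satisfy $|I\cap F|=b(F)^+$. By (4), no independent subset of $X$ is larger than $I$. So all maximal independent subsets of $X$ have the same size, and the independent sets form a matroid. Finally, $|X|-|I|=\sum_{F\in\mathcal F}(|F|-b(F)^+)$, which proves ii). ∎

### Proof of Theorem 3

Let $T=\mathcal X\setminus S$. In this proof all vector spaces are complexified. Let $Z$ be the complex algebraic set of matrices $A\in\mathcal L$ for which $(A,B_S)$ is uncontrollable. Its real points form $Z_S$. By the Popov–Belevitch–Hautus test, $A\in Z$ if and only if there are $\lambda\in\mathbb C$ and a vector $w$ with nonempty support $F\subseteq T$ such that

$$\sum_{i\in F}w_ia_i=\lambda w.\tag{5}$$

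*Step 1: lower bound on the codimension of $Z$.* Fix $F$ and $i_0\in F$, and normalize $w_{i_0}=1$. Let $Y\in\mathcal L$ have rows $y_i=w_ia_i$ for $i\in F$ and $y_i=a_i$ for $i\notin F$. The linear map $\sigma(Y)=\sum_{i\in F}y_i$ sends $\mathcal L$ onto $L_F$, and (5) reads $\sigma(Y)=\lambda w$.

If $\lambda=0$, then $Y\in\ker\sigma$. The matrix $A$ is recovered from $Y$ and the $|F|-1$ nonzero numbers $w_i$, $i\in F\setminus\{i_0\}$, by $a_i=y_i/w_i$ for $i\in F$. Conversely, all such data give a solution of (5). These matrices thus form the image of a rational map, defined on a Zariski open subset of a vector space of dimension
$$d-\dim L_F+|F|-1=d-f(F).$$

If $\lambda\ne0$, then $z=\sigma(Y)$ has support $F$, with $\lambda=z_{i_0}$ and $w=z/z_{i_0}$. The matrix $A$ is recovered from $Y$ alone, by $a_i=(z_{i_0}/z_i)\,y_i$ for $i\in F$. Conversely, every $Y\in\sigma^{-1}(E_F)$ with $z_i\neq0$ for all $i\in F$ gives a solution of (5) in this way. These matrices thus form the image of a rational map, defined on a possibly empty Zariski open subset of a vector space of dimension
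$$d-\dim L_F+\dim(L_F\cap E_F)=d-g(F).$$

The set $Z$ is the union of these finitely many images. Hence its codimension is at least $\min_F\kappa(F)^+$.

*Step 2: upper bound on the codimension of $Z$.* Fix a nonempty $F\subseteq T$, and put $t=|F|$ and $\ell=\dim L_F$. Let $\mathcal H\supseteq\mathcal L$ be the space obtained by letting every row indexed by $F$ range over all of $L_F$. We construct a Zariski closed cone $K\subseteq\mathcal H$, of codimension at most $\kappa(F)^+$, whose members all have a left eigenvector in $E_F$.

Suppose that $E_F\not\subseteq L_F$. Then $g(F)\ge f(F)$, so $\kappa(F)=\ell-t+1$. In a basis of $L_F$, the rows indexed by $F$ form an arbitrary $t\times\ell$ matrix. Let $K$ be the set on which these rows are dependent. It is the usual determinantal variety, of codimension $(\ell-t+1)^+$.

Suppose that $E_F\subseteq L_F$. Then $\kappa(F)=g(F)=\ell-t$. Extend $(e_i)_{i\in F}$ to a basis of $L_F$. In this basis, the rows indexed by $F$ form an arbitrary matrix $[P\ \ Q]$, where $P$ is $t\times t$ and $Q$ is $t\times(\ell-t)$. Let $K$ be the set on which the pair $(P,Q)$ is uncontrollable. It is a closed cone, and the equations $w^\top P=\lambda w^\top$ and $w^\top Q=0$ give a left eigenvector in $E_F$. Every $P$ has a left eigenvector $w$, and $w^\top Q=0$ imposes $\ell-t$ linear conditions. So the fiber of $K$ over every $P$ has codimension at most $\ell-t$, and the same holds for $K$.

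In both cases $K\cap\mathcal L\subseteq Z$. The affine dimension theorem [23, Proposition I.7.1] states that if two irreducible closed subsets of a complex vector space meet, the codimension of their intersection is at most the sum of their codimensions. Every irreducible component of the cone $K$ contains $0$, and hence meets $\mathcal L$. Apply the theorem to $\mathcal L$ and a component of largest dimension. It shows that $Z$ has codimension at most $\kappa(F)^+$ in $\mathcal L$.

*Step 3: passage to real matrices.* Each map in Step 1 has real coefficients. Its domain is Zariski open in the complexification of a real vector space, so the real points are Zariski dense in that domain. These real points are mapped into $Z_S$. A polynomial that vanishes on $Z_S$ therefore vanishes on each image, and hence on $Z$.

It follows that the coordinate ring of $Z$ is the complexification of the coordinate ring of $Z_S$. The two rings have the same Krull dimension, so $\dim_{\mathbb R}Z_S=\dim_{\mathbb C}Z$. Steps 1 and 2 now give the formula. Since $k\ge1$, the last assertion follows from Definition 1. ∎

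### Proof of Theorem 4

By Theorem 3, $S$ is $k$-feasible if and only if it contains $U\cup W$ for some minimal $f$-cover $U$ and some minimal $g$-cover $W$. Since $|U\cup W|=m_k+\beta_k-|U\cap W|$, the first equality follows.

By Lemma 2 i), applied to $f$ and to $g$, every $k$-feasible $S$ satisfies

$$|S\cap F|\ge\rho_k(F)\quad\text{for all nonempty }F.\tag{6}$$

Hence $p_k$ is at least the maximum in (2).

Conversely, the complements of the $k$-feasible sets are the common independent sets of the two matroids. By Theorem 2 i), there is a partition $\mathcal X=X\cup X'$, in which one part may be empty, such that
$$p_k=\big(|X|-r_f(X)\big)+\big(|X'|-r_g(X')\big).$$
Apply Lemma 2 ii) to $f$ on $X$ and to $g$ on $X'$, and let $\mathcal F$ be the union of the two families. Its members are disjoint. Since $\kappa\le f$ and $\kappa\le g$, we obtain $p_k\le\sum_{F\in\mathcal F}\rho_k(F)$. ∎

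### Proof of Corollary 1

i) Let $k=1$. By (1) and Hall's theorem, the $f$-independent sets are the sets of heads of matchings. So the minimal $f$-covers are the right-unmatched sets of maximum matchings.

For any row structure, $g(F)=0$ means that $L_F\subseteq E_F$, that is, no edge enters $F$ from outside. Every nonempty set with this property contains a non-top linked SCC, and every such SCC has the property. So the minimal $g$-covers take exactly one state from each non-top linked SCC. The three equalities follow.

ii) Silencing a set $R$ replaces $N(F)$ by $N(F)\setminus R$. By Theorem 3, the resulting system is structurally controllable if and only if
$$|N(F)\setminus R|\ge|F|\quad\text{and}\quad|(N(F)\setminus F)\setminus R|\ge1$$
for all nonempty $F\subseteq\mathcal X\setminus S$. These inequalities hold for all $R$ with $|R|\le k-1$ exactly when $f(F)\ge k$ and $g(F)\ge k$.

iii) Let $0<|F|\le n-k$ and $R=N(F)\setminus F$. If $|R|<k$, then some vertex lies outside $F\cup R$, and it cannot reach $F$ once $R$ is deleted. Hence $g(F)\ge k$. If $|F|>n-k$, then $g(F)\le n-|F|<k$. So the $g$-covers are the sets with at least $k$ elements, and $p_k=\max\{k,m_k\}$. ∎

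### Proof of Corollary 2

i) The matrices $DA_0$ form the row structure in which $L_i$ is spanned by row $i$ of $A_0$. For $k=1$, a set is $f$-independent exactly when it indexes linearly independent rows. So the minimal $f$-covers are the complements of row bases. The minimal $g$-covers were described in the preceding proof. Now apply Theorem 4.

ii) Say that $S$ *works* for a linear space of matrices if $(A,B_S)$ is controllable for some member $A$, and hence for almost every member. There are finitely many sets $S$. So almost every $A_0\in\mathcal A$ is controllable from every $S$ that works for $\mathcal A$. Each such $S$ then works for $\{DA_0\}$.

Conversely, if $S$ works for $\{DA_0\}$, then $(DA_0,B_S)$ is controllable for some positive diagonal $D$. The matrix $D^{1/2}A_0D^{1/2}\in\mathcal A$ is diagonally similar to $DA_0$, and a diagonal similarity preserves the range of $B_S$. So $S$ works for $\mathcal A$. ∎

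### Proof of Theorem 5

Controllability depends on the gains only through the set of states that have a nonzero gain. The uncontrollable set is therefore the union, over $R\subseteq S$, of the products of $Z_{S\setminus R}$ with the subspace on which all gains at $R$ vanish. Hence

$$\tilde c(\nu)=\min_{R\subseteq S}\,[\nu(R)+c(S\setminus R)].\tag{7}$$

Note that $\kappa(\{i\})=\delta_i\ge0$, so $c(S\setminus\{i\})\le\delta_i$ by Theorem 3. Taking $R=\emptyset$ and $R=\{i\}$ shows that $\tilde c(\nu)$ is at most the stated value.

For the reverse inequality, let $T=\mathcal X\setminus S$, $R\subseteq S$, and $\emptyset\ne F\subseteq T\cup R$. The function $\kappa(F)+|F|$ is nondecreasing.

- If $F\cap T\ne\emptyset$, then $\kappa(F)\ge\kappa(F\cap T)-|R|$. Hence $\nu(R)+\kappa(F)^+\ge\kappa(F\cap T)^+\ge c(S)$.
- If $F\subseteq R$, choose $i\in F$. Then $\nu(R)\ge\nu_i+|F|-1$ and $\kappa(F)\ge\delta_i-(|F|-1)$. Hence $\nu(R)+\kappa(F)^+\ge\nu_i+\delta_i$.

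Together with Theorem 3 and (7), this proves the formula.

Thus $\tilde c(\nu)\ge k$ if and only if $S$ is $k$-feasible and $\nu_i\ge1+(k-1-\delta_i)^+$ for all $i\in S$. Every state with $\delta_i<k$ belongs to every $k$-feasible set. The stated minimum follows.

Now let $\mathcal L$ be a pattern. Suppose that $\tilde c(\nu)\ge k$ and that $j\le k-1$ actuators fail. Let $R\subseteq S$ be the set of states that lose all their actuators. By (7), $c(S\setminus R)\ge k-j$. By Corollary 1 ii), any $k-1-j$ or fewer states may then be silenced.

Conversely, suppose that all such combinations are tolerated. Corollary 1 ii) gives $c(S)\ge k$. Removing the actuators at $i$ and silencing its $\delta_i$ other in-neighbors makes $i$ unreachable, so $\nu_i+\delta_i\ge k$. ∎

### Proof of Theorem 6

Part i) follows from the first paragraph of the proof of Theorem 4. For ii), inequality (6) gives
$$|S|\ge\sum_{F\in\mathcal F}|S\cap F|\ge\sum_{F\in\mathcal F}\rho_k(F)=|S|,$$
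so equality holds throughout.

For iii), the listed inequalities are valid by (6). By Theorem 2 ii) with $z=\mathbf 1-y$, the convex hull is defined by $z\le\mathbf 1$ and by $z(X)\ge|X|-r_h(X)$ for all $X$ and $h\in\{f,g\}$. By Lemma 2 ii), each inequality of the latter kind follows from $z\ge0$ and a sum of listed inequalities. ∎

### Proof of Proposition 1

i) If every $L_i$ is a single point, the problem is to find the fewest dedicated inputs that control a given numerical matrix. This is NP-hard [15].

ii) It is NP-hard to find the smallest support size of a nonzero vector in the kernel of a rational matrix [24]. Let the rows of the $t\times s$ matrix $G$ be a basis of such a kernel. The matrices
$$A=\begin{bmatrix}0&GD\\0&0\end{bmatrix},\qquad D\text{ diagonal},$$
have columns that range independently over subspaces. Let $S$ be the set of the last $s$ states. Then $(A,B_S)$ is uncontrollable exactly when $\operatorname{rank}GD<t$. This happens exactly when $D$ vanishes on the support of $w^\top G$ for some $w\ne0$. So $Z_S$ is a finite union of subspaces, and $c(S)$ is the smallest size of such a support. ∎

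## APPENDIX B

Since $g(F)\le n-1$, only $\mathcal X$ is $k$-feasible when $k\ge n$. Since also $f(F)\le n$, the two matroids do not change for $k>n$. We may therefore assume that $k\le n+1$.

Both matroids have the same form. A set $I$ is independent if
$$\dim\sum_{i\in F}V_i\ge|F|+r\quad\text{for all nonempty }F\subseteq I,\tag{8}$$
where $(V_i,r)=(L_i,\,k-1)$ for $f$, and $(V_i,r)=(L_i+E_{\{i\}},\,k)$ for $g$. The next two subroutines take an independent set $I$ and a state $v\notin I$, and decide whether $I\cup\{v\}$ is independent.

### STRATEGY A: Testing independence for a row structure

The set $I\cup\{v\}$ is independent if and only if
$$\dim\Big(V_v+\sum_{i\in G}V_i\Big)\ge|G|+r+1\quad\text{for all }G\subseteq I.\tag{9}$$

Form a family consisting of one basis of $V_i$ for each $i\in I$, and $r+1$ copies of a basis of $V_v$. Rado's theorem [20, Ch. 11] states that finite sets of vectors have linearly independent representatives if and only if, for each $j$, any $j$ of the sets span dimension at least $j$. Since $I$ is independent, this condition for our family is equivalent to (9).

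Finding such representatives is an intersection problem for a rational linear matroid and a partition matroid. It takes polynomial time by Theorem 2 iii). An arbitrary set is tested by adding its elements one at a time.

### STRATEGY B: Testing independence and finding circuits for a pattern

Let $\Gamma(F)$ index the canonical vectors that span $\sum_{i\in F}V_i$. Start from a matching that gives each $i\in I$ its own partner in $\Gamma(\{i\})$. Try to give $v$ a total of $r+1$ partners by successive augmenting-path searches from $v$. By (9) and Hall's theorem, this succeeds exactly when $I\cup\{v\}$ is independent. It takes $O(k(n+|\mathcal E|))$ operations.

Suppose that a search fails when $v$ has $s\le r$ partners. Let $C\subseteq I\cup\{v\}$ be the set of states reached, including $v$. Every element of $\Gamma(C)$ is a partner of a member of $C$. So $|\Gamma(C)|=|C|-1+s$, and $C$ violates (8).

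We claim that $C$ is the unique circuit in $I\cup\{v\}$. This is clear if $C=\{v\}$. Otherwise, applying (8) to $C\setminus\{v\}$ forces $s=r$. Any $F\subseteq I\cup\{v\}$ that violates (8) contains $v$ and has $|\Gamma(F)|\le|F|-1+r$. The right side is the number of partners of $F$, so $\Gamma(F)$ consists of these partners. The search from $v$ cannot leave $F$, and hence $C\subseteq F$. ⋄

### Finding an optimal configuration

**Algorithm 1.**

*Input:* a row structure and $k$. *Output:* $m_k$, $\beta_k$, $\alpha_k$ and a set $S\in\Theta_k$.

1. Greedily build a maximal $f$-independent set $I_f$ and a maximal $g$-independent set $I_g$.
2. Set $m_k=n-|I_f|$, $\beta_k=n-|I_g|$ and $I=I_f\cap I_g$.
3. Apply the matroid intersection augmentation [19, Ch. 41] to $I$ until it fails.
4. Set $S=\mathcal X\setminus I$ and $\alpha_k=m_k+\beta_k-|S|$.

For each $v\notin I$ and each matroid, an augmentation needs to know whether $I\cup\{v\}$ is independent, and its circuit if it is not. One breadth-first search on $O(n^2)$ arcs then either produces a common independent set of size $|I|+1$ or shows that $I$ is maximum.

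### Proof of Theorem 7

1) Algorithm 1 is correct by Theorems 3 and 4, and it runs in polynomial time by Strategy A. For $S\neq\mathcal X$, the value $c(S)$ is found by testing $\mathcal X\setminus S$ in both matroids for $k=1,\dots,n$.

2) Let $P$ be the set of required states and $Q$ the set of forbidden states. We seek a common independent set of maximum total cost that contains $Q$ and avoids $P$. None exists if $P\cap Q\ne\emptyset$ or if $Q$ is dependent in either matroid. Otherwise, contract $Q$ and delete $P$ in both matroids, and apply Theorem 2 iii).

3) Branch on the states in order, declaring each one required or forbidden. Use part 2) with unit costs to enter only those branches that contain a $k$-feasible set of size $p_k$. The search tree has depth $n$, and every branch entered leads to an output. So consecutive outputs are separated by $O(n)$ calls to part 2).

Finally, let $\mathcal L$ be a pattern. Step 1 of Algorithm 1 makes $2n$ calls to Strategy B, keeping one partner of $v$ after each success. Each augmentation needs one matching of $I$ per matroid, found in $O(n(n+|\mathcal E|))$ operations, and at most $2n$ calls to Strategy B. The initial set $I$ has at least $n-m_k-\beta_k$ elements, and the final one has $n-m_k-\beta_k+\alpha_k$. So there are at most $\alpha_k$ successful augmentations and one that fails. The total is $O((1+\alpha_k)\,k\,n\,(n+|\mathcal E|))$ operations. ∎
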